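# An $O((\log\log n)^2)$-Approximation for Deadline TSP in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In *deadline TSP*, a vehicle leaves the root of an $n$-point metric and collects the reward of every node that it reaches by that node's deadline. We give a deterministic polynomial-time $O((\log\log n)^2)$-approximation algorithm. It allows arbitrary distances, deadlines and rewards encoded in binary, and it meets all deadlines exactly. The best previous polynomial-time ratio was $O(\sqrt{\log n/\log\log n})$, due to Zhao and Xiao. The constant-factor algorithm of Friggstad and Swamy takes time $n^{O(\log n\Delta)}$, where $\Delta$ is the largest integer distance.

The algorithm is a reduction to point-to-point orienteering that does not use symmetry. With Zhao and Xiao's algorithm for directed orienteering, the guarantee therefore holds in asymmetric metrics too. It also extends to rewards that are arbitrary non-increasing functions of the visiting time. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, it follows that deadlines are strictly easier to approximate than two-sided time windows.

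## 1 Introduction

In a max-reward vehicle-routing problem, one chooses both the clients to serve and the route that serves them. The simplest example is *point-to-point (P2P) orienteering*, which asks for a maximum-reward path of bounded length between two given nodes. Constant-factor approximations for it have long been known in symmetric metrics [1, 5], and were recently obtained in asymmetric metrics [12].

*Deadline TSP* gives each client its own time limit. We have a metric $c$ on $\{r\}\cup V$, and each client $v\in V$ has a deadline $D_v$ and a reward $\pi_v\ge 0$. The task is to find a maximum-reward path from $r$ that reaches each of its clients on time.

Bansal et al. [1] gave an $O(\log n)$-approximation in 2004. Friggstad and Swamy [7] obtained a constant factor by enumerating $O(\log n\Delta)$ nodes of an optimal path, and asked about polynomial running time. Their algorithm is quasi-polynomial when $\Delta$ is polynomial in $n$, but exponential when distances have $n$ bits.

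To the best of our knowledge, the best polynomial-time ratio in terms of $n$ is the $O(\sqrt{\log n/\log\log n})$ of Zhao and Xiao [12]. Their algorithm also handles release times, and they prove that its ratio is optimal for that more general problem unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. Any further progress must therefore use the absence of release times.

**Our results.** We show that an $\alpha$-approximation for P2P orienteering yields an $O(\alpha(\log\log n)^2)$-approximation for deadline TSP (Theorem 3.1). The reduction is deterministic and polynomial in the binary input length. It assumes neither symmetry nor any bound on the distances.

Taking $\alpha=O(1)$ from [5] or [12] improves the known polynomial-time ratio exponentially, in both symmetric and asymmetric metrics. Section 4 derives the same ratio for monotone-reward TSP, for prescribed end nodes, and for release dates without individual deadlines. We do not obtain a constant factor, which remains open for arbitrary distances.

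**Our techniques.** The starting point is the observation in [7] that time saved by a shortcut benefits every later client. There it pays for the detours made by an orienteering algorithm. We also use it to control *double counting*.

Suppose we cut a path in two, and some client could be served on either side. The path can then make a loop through that client. After skipping a constant fraction of an optimal path, we may assume that the saved time soon exceeds the length of any such loop. As the savings grow, the clients near the loop become a single cluster that can be served all at once.

At each cut, we assign the largest contested cluster to one side. Every other contested cluster later doubles in size. Consequently, a recursive decomposition offers each client to only polylogarithmically many pieces, and rounding an LP over all such decompositions loses only $O(\log\log n)$.

That LP is quasi-polynomial in size. To shrink it, we cut at any point compatible with a short stretch of the optimal path, and give up the stretch. If many points are compatible, one is cheap to guess. If few are, later subproblems have few points to choose from. A typical branch of the recursion is then described by $O(\log n\log\log n)$ bits when the input length is polynomial in $n$. Keeping one of $O(\log\log n)$ bands of the recursion gives polynomial size and accounts for the second factor.

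**Related work.** Regret, also called excess, was introduced by Blum et al. [3]. Splitting a path recursively at a guessed middle node is due to Chekuri and Pál [6]. Belgi and Nutov [2] recently matched their logarithmic guarantee for submodular orienteering in polynomial time. Ren and Salavatipour [11] give approximation schemes for deadline TSP with integer distances in doubling metrics, which are quasi-polynomial when $\Delta$ is.

We borrow several ideas:

- Combining subproblems with disjoint deadline ranges goes back to [1].
- The LP on a recursion tree and its top-down rounding follow work on group and directed Steiner trees [8, 9].
- We solve the LP by approximate dual separation, as in [4, 7].
- Zhao and Xiao [12] also limit the information needed to describe cuts, using a shifted grid. They also give a time discretization with the same loss as our Lemma 2.1 (see [2, Appendix B]).

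## 2 Preliminaries and notation

Let $V'=\{r\}\cup V$ and $n=|V'|$. The distances $c(u,v)\ge0$ satisfy the triangle inequality and $c(v,v)=0$, but need not be symmetric. By scaling, distances and deadlines are integers. Set $D_r=0$ and $T=1+\max_vD_v$. Logarithms are to base 2, and $n$ exceeds a suitable constant.

Throughout, $\mathcal A$ is a deterministic polynomial-time $\alpha$-approximation algorithm for P2P orienteering with nonnegative rewards, where $\alpha$ is an integer. The two end nodes may coincide. Such an algorithm with $\alpha=O(1)$ is given by [5] for symmetric metrics, after the usual rounding of rewards, and by [12, Theorem 1] for asymmetric metrics.

**Unit rewards.** Delete every client with $c(r,v)>D_v$, and let $\pi_{\max}$ be the largest remaining reward. Replace $v$ by $\lfloor 2n\pi_v/\pi_{\max}\rfloor$ co-located clients of unit reward. The optimum is at least $\pi_{\max}$, so this loses a factor of at most 2, and it creates at most $2n^2$ clients. From now on all rewards are 1, and $n$ and $\mathsf{opt}\geq 1$ refer to the new instance.

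**Visiting times.** The following lemma is proved in Section 5.

▶ **Lemma 2.1.** *We can compute in polynomial time a set $\mathcal T$ of integers in $[0,T]$, containing $0$ and $T$, with the following property. There are distinct nodes $x_0=r,x_1,\dots,x_k$ with $k\ge\mathsf{opt}/2$, and times $t_0=0,t_1,\dots,t_k\in\mathcal T$, such that $t_{i-1}+c(x_{i-1},x_i)\le t_i\le D_{x_i}$ for all $i\ge1$.*

**States and slots.** A *state* is a triple $s=(u_s,t_s,\rho_s)$, where $u_s\in V'$, $t_s\in\mathcal T$, and the *reserve* $\rho_s\le T$ is zero or one of $1,2,4,\dots$. It represents being at $u_s$ at time $\tau_s:=t_s-\rho_s$, which is $\rho_s$ ahead of the nominal time $t_s$. The initial state is $s_0=(r,0,0)$. The number $N\ge n$ of states is polynomial in the input length.

Inside $c(\cdot,\cdot)$, a state stands for its node. Define the *regret* $e$ and a relation $\preceq$ by
$$e(s,s')=t_{s'}-t_s-c(s,s'),\qquad s\preceq s'\iff 0\le\rho_{s'}-\rho_s\le e(s,s').$$
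The triangle inequality gives $e(s,s'')\ge e(s,s')+e(s',s'')$. Hence $\preceq$ is reflexive and transitive, and
$$s\preceq a\preceq b\preceq s'\ \Longrightarrow\ e(a,b)\le e(s,s').\tag{1}$$
If $s\preceq s'$, then both $t_{s'}-t_s$ and $\tau_{s'}-\tau_s$ are at least $c(s,s')$.

A *slot* is a pair $(s,s')$ with $s\preceq s'$. Let $Z(s,s')=\{m:s\preceq m\preceq s'\}$. Slots $(a_1,b_1),(a_2,b_2),\dots$ form a *chain* if $s_0\preceq a_1\preceq b_1\preceq a_2\preceq\cdots$.

**Clusters.** The *$\rho$-clusters* are the strongly connected components of the digraph on $V'$ whose arcs are the pairs with $c(u,v)\le\rho/(8n^3)$. Clusters only merge as $\rho$ grows, and all distances within a $\rho$-cluster are at most $\rho/(8n^2)$.

A state $s$ *covers* a client $v$ if $v$ is in the $\rho_s$-cluster of $u_s$ and $D_v\ge t_s$. Let $\mathrm{cov}(s)$ be the set of these clients, and let $\mathrm{cov}(s,s')=\bigcup_{m\in Z(s,s')}\mathrm{cov}(m)$.

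## 3 A polynomial-time $O((\log\log n)^2)$-approximation

▶ **Theorem 3.1.** *Given a deterministic polynomial-time $\alpha$-approximation for P2P orienteering, Algorithm 1 is a deterministic $O(\alpha(\log\log n)^2)$-approximation for deadline TSP. Its running time is polynomial in the binary input length, and the metric may be asymmetric.*

**Overview and intuition.** We split slots recursively at intermediate states, called *pivots*, until the pieces can be handled by $\mathcal A$. Two notions describe these pieces.

A set $R\subseteq V$ is *servable* in $(s,s')$ if there is a $u_s$-$u_{s'}$ walk of length at most
$$B(s,s'):=\tau_{s'}-\tau_s+\rho_{s'}/(4n)$$
that reaches all of $R$ on time when started at time $\tau_s+\rho_s/4$. Thus each piece may overrun slightly, and the reserve absorbs the accumulated delay.

A set $R$ is *easy* in $(s,s')$ if it is covered by states $s\preceq a_1\preceq\dots\preceq a_h\preceq s'$ such that either

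- **(E1)** $D_v\ge t_{s'}$ for all $v\in R$, or
- **(E2)** $e(a_1,a_h)\le2\rho_{a_1}$.

Algorithm $\mathcal A$ finds servable sets that compete with all easy sets (Lemma 3.3).

To limit the recursion, we give the pivots of each slot $(s,s')$ *prices*. Let $Z=Z(s,s')$. For $j=0,\dots,\lceil\log N\rceil$, consider the sets $Z(a,b)$ with $a,b\in Z$ that have size at least $|Z|/2^j$. There are at most $N^2$ of them, so the greedy algorithm finds a hitting set $H_j\subseteq Z$ of size $O(2^j\log N)$.

List $H_0,H_1,\dots$, followed by the rest of $Z$, without repetitions. The $i$th state on the list has price $1+\lfloor\log i\rfloor$. Prices are at most $1+\log N$, and at most $2^{\kappa-1}$ states have price $\kappa$. For every slot $(a,b)$ with $a,b\in Z$, the set $Z(a,b)$ contains a state of price at most
$$\log|Z|-\log|Z(a,b)|+O(\log\log N).\tag{2}$$

Set $d=\lceil\log_{3/2}n\rceil$, $\eta=1/(14d)$ and $\beta=4\alpha$. Let $g$ be the least positive integer with $(2\log n+1)(2/3)^g\le\eta$. Note that $2^g=\log^{O(1)}n$.

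---

**Algorithm 1** Deadline TSP

**D1** For each slot $(s,s')$ with $t_s<t_{s'}$, build a search tree using Tree, and run LP-Round on it. Let $C(s,s')$ be the set collected by the resulting plan.

**D2** By dynamic programming, find a chain of these slots that maximizes the sum of $|C(s,s')|$.

**D3** Concatenate the walks of the corresponding plans as in Lemma 3.2, and return the resulting path.

---

**Subroutine Tree.** Each *subproblem* $\nu$ has a slot and a set $U_\nu$ of available clients.

**T1** The root has slot $(s,s')$, depth 0, and set $\{v\in\mathrm{cov}(s,s'):D_v<t_{s'}\}$.

**T2** A subproblem with slot $(a,b)$ is *splittable* if all of the following hold:

- (a) its depth is less than $d$;
- (b) the pivots chosen at its proper ancestors have total price less than $\log N$;
- (c) $e(a,b)>2\rho_a$;
- (d) if its depth is at least $g$, then $e(a,b)\le2\rho_{b^*}$, where $b^*$ is the end state of its ancestor $g$ levels up.

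**T3** A splittable subproblem $\nu$ has one *option* $o=(m,i)$ for every $m\in Z(a,b)$ and $i\in\{1,2\}$. The *prize* of $o$ is $U_\nu\cap\mathrm{cov}(m)$. Put
$$U_1=(U_\nu\cap\mathrm{cov}(a,m))\setminus\mathrm{cov}(m),\qquad U_2=(U_\nu\cap\mathrm{cov}(m,b))\setminus\mathrm{cov}(m).$$
If $U_1\cap U_2\ne\emptyset$, let $A$ be a largest $\rho_a$-cluster meeting $U_1\cap U_2$, and delete $A$ from $U_i$. Ties are broken by a fixed rule. The option has two new child subproblems: $o^1$, with slot $(a,m)$ and set $U_1$, and $o^2$, with slot $(m,b)$ and set $U_2$.

---

A *plan* for $\nu$ either *stops* with a set $R\subseteq U_\nu$, or chooses one option together with a plan for each of its two children. It *collects* the union of its stopping sets and prizes. A plan is servable (respectively, easy) if each stopping set is servable (respectively, easy) in its slot.

---

**Subroutine LP-Round.**

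**L1** Consider the following LP, in which all variables are nonnegative. Here $O(\nu)$ is the set of options of $\nu$, and $R$ ranges over the subsets of $U_\nu$ that are servable in the slot of $\nu$.

$$
\begin{aligned}
\max\quad&\textstyle\sum_v x_{\mathrm{root},v}&&&\text{(P)}\\
\text{s.t.}\quad&y_{\mathrm{root}}=1,\qquad y_{o^1}=y_{o^2}=y_o&&\forall o\\
&\textstyle w_\nu+\sum_{o\in O(\nu)}y_o\le y_\nu&&\forall\nu\\
&\textstyle\sum_R z_{\nu,R}\le w_\nu&&\forall\nu&(3)\\
&\textstyle x_{\nu,v}\le\sum_{R\ni v}z_{\nu,R}+\sum_{o\in O(\nu)}x_{o,v}&&\forall\nu,v&(4)\\
&x_{o,v}\le y_o&&\forall o,v&(5)\\
&x_{o,v}\le x_{o^1,v}+x_{o^2,v}&&\forall o,\ v\notin\mathrm{prize}(o).&(6)
\end{aligned}
$$

Compute a feasible solution using Lemma 3.6.

**L2** Start at the root. At $\nu$, choose option $o$ with probability $y_o/y_\nu$, and continue independently at its two children. Stop with $R$ with probability $z_{\nu,R}/y_\nu$, and stop with $\emptyset$ otherwise. Return the plan obtained by derandomizing this process as in Lemma 3.7.

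---

**Analysis.** We first establish feasibility and the guarantee for individual pieces.

▶ **Lemma 3.2.**

1. *The set $\mathrm{cov}(m)$ is servable in $(m,m)$.*
2. *If $s\preceq a\preceq b\preceq s'$, then a set servable in $(a,b)$ is servable in $(s,s')$.*
3. *Given a chain of slots and a servable set in each, with its walk, we can construct a feasible path that visits their union.*

**Proof.** For the first part, make a round trip from $u_m$ to each covered client. This takes at most $\rho_m/(4n)$, so it ends by time $\tau_m+\rho_m/4+\rho_m/(4n)\le t_m$.

For the second part, travel directly from $u_s$ to $u_a$, follow the given walk, and travel directly to $u_{s'}$. We reach $u_a$ by time $\tau_a+\rho_s/4\le\tau_a+\rho_a/4$, and the total length is at most $B(s,s')$.

For the third part, omit the slots that contribute no new client, leaving at most $n$ slots $(a_i,b_i)$. Join their walks by direct edges. We reach $u_{a_i}$ by time
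$$\tau_{a_i}+\sum_{j<i}\rho_{b_j}/(4n)\le\tau_{a_i}+\rho_{a_i}/4.$$
So every client in the given sets is on time. Shortcut all other visits. ◀

▶ **Lemma 3.3.** *Given a slot $(s,s')$ and weights $\mu\ge0$ on $V$, we can find in polynomial time a servable set $R$, with its walk, such that $\mu(R)\ge\mu(R^*)/\beta$ for every easy set $R^*$.*

**Proof.** For each slot $(a,b)$ with $a,b\in Z(s,s')$, call $v$ *safe* if
$$D_v+c(v,b)\ge t_b-5\rho_b/8.$$
Run $\mathcal A$ from $u_a$ to $u_b$ with length bound $B(a,b)$, using weights $\mu$ on safe clients and zero elsewhere.

When started at $\tau_a+\rho_a/4$, the returned walk ends by $\tau_b+\rho_a/4+\rho_b/(4n)\le t_b-5\rho_b/8$. Hence it reaches its safe clients on time. They form a servable set in $(s,s')$ by Lemma 3.2. Return the heaviest set found.

Consider states $a=a_1\preceq\dots\preceq a_h=b$ in $Z(s,s')$. Visit their nodes in order, making one round trip to each client they cover. This walk has length at most $B(a,b)$. Under (E1), all of $R^*$ is safe, so we obtain weight at least $\mu(R^*)/\alpha$.

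Next suppose that $e(a,b)\le\rho_a/2$. A client $v$ covered by $a_i$ is then safe, because
$$D_v\ge t_{a_i}=t_b-c(a_i,b)-e(a_i,b)\ge t_b-c(v,b)-\rho_b/8-\rho_b/2.$$
Under (E2), cut the sequence greedily into maximal pieces of regret at most $\rho_{a_1}/2$. The regret between the first states of consecutive pieces exceeds $\rho_{a_1}/2$. By superadditivity there are at most four pieces, and one of them covers weight at least $\mu(R^*)/4$. ◀

▶ **Lemma 3.4.** *Each search tree has at most $8N^6$ subproblems.*

**Proof.** A subproblem is determined by a sequence of pivots, values of $i$, and choices of a child. By T2(b), the prices of these pivots sum to at most $\Lambda=2\log N+1$. There are at most $2^\Lambda$ sequences of positive integers with such a sum. Each sequence $(\kappa_j)$ accounts for at most $\prod_j4\cdot2^{\kappa_j-1}\le4^\Lambda$ subproblems. ◀

The next lemma is the key to the rounding. Call a subproblem of a plan a *$v$-fork* if the plan chooses an option there and $v$ is available in both of its children.

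▶ **Lemma 3.5.** *For every client $v$, every plan has at most $F=\log^{O(1)}n$ $v$-forks.*

**Proof.** First consider a splittable slot $(a,b)$ with regret $e$, a pivot $m$, and a client $v'\in\mathrm{cov}(a,m)\cap\mathrm{cov}(m,b)$. We claim that
$$v'\text{ and }u_m\text{ lie in the same }\rho\text{-cluster for every }\rho\ge16n^3e.\tag{7}$$

Let $p\in Z(a,m)$ and $q\in Z(m,b)$ both cover $v'$. By T2(c), $\rho_b\le\rho_a+e\le3e/2$. So the distances between $v'$ and each of $u_p,u_q$, in both directions, are at most $\delta:=\rho_b/(8n^2)\le e/3$. We have
$$t_b-t_a\ge c(a,p)+c(p,m)+c(m,q)+c(q,b),\qquad c(a,b)\le c(a,p)+2\delta+c(q,b).$$
Subtracting gives $c(p,m)+c(m,q)\le e+2\delta$. Thus $c(v',m)$ and $c(m,v')$ are at most $e+3\delta\le2e$, which proves (7).

Now let $\nu_1,\dots,\nu_f$ be the $v$-forks with no $v$-fork below them, ordered from left to right. There are at most $df$ forks in all. Let $e_j$ be the regret of the slot of $\nu_j$, and let $\sigma_j$ be the reserve of its start state. The sequence $(\sigma_j)$ is non-decreasing. Put $w=d2^g$.

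We show that whenever $i+w\le f$, some $j\in[i,i+w)$ satisfies
$$2\sigma_i\le2\sigma_j<e_j\le2\sigma_{i+w}.\tag{8}$$
Start with $j=i$. While one of $\nu_{j+1},\dots,\nu_{j+2^g}$ is deeper than $\nu_j$, move $j$ to it. There are at most $d-1$ moves, so $j+2^g\le i+w$ throughout.

When we stop, $\nu_j,\dots,\nu_{j+2^g}$ are $2^g+1$ pairwise incomparable subproblems, and none is deeper than $\nu_j$. The plan is a binary tree. Hence $\nu_j$ has depth greater than $g$, and these subproblems cannot all lie below its ancestor $g$ levels up. In particular, $\nu_{j+2^g}$ lies to the right of that ancestor. Now T2(d) gives $e_j\le2\sigma_{j+2^g}\le2\sigma_{i+w}$, and T2(c) gives the strict inequality in (8).

Reserves are zero or powers of two, so (8) implies $\sigma_{i+w}\ge2\sigma_i$. Let $L=1+\lceil\log(32n^3)\rceil$, and suppose $i+Lw\le f$. For the index $j$ in (8),
$$\sigma_{i+Lw}\ge2^{L-1}\sigma_{i+w}\ge16n^3e_j.$$

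Consider the cluster $A$ chosen at $\nu_j$ in step T3. It does not contain $v$, since $v$ remains available in both children. It is at least as large as the $\sigma_j$-cluster of $v$, which was also a candidate. By (7), applied to $v$ and to a client of $A$, both clusters lie in a single $\sigma_{i+Lw}$-cluster.

So the cluster of $v$ at least doubles in size between reserves $\sigma_i$ and $\sigma_{i+Lw}$. Clusters have at most $n$ nodes, and therefore $f\le Lw(1+\log n)$. ◀

▶ **Lemma 3.6.** *We can compute in polynomial time a solution to (P) of value at least $\gamma/(2\beta)$, where $\gamma$ is the largest number of clients collected by an easy plan.*

**Proof.** Let $(\mathrm P^*)$ be (P) with easy sets in place of servable sets. An easy plan gives an integer solution to $(\mathrm P^*)$, in which $x_{\nu,v}$ and $x_{o,v}$ indicate whether $v$ is collected at or below $\nu$ or $o$. So $(\mathrm P^*)$ has value at least $\gamma$. Let $(\mathrm P_\beta)$ be (P) with the left side of (3) divided by $\beta$.

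Let $\theta_\nu$ and $\mu_{\nu,v}$ be the dual variables for (3) and (4). The duals of the two LPs differ only in the constraints for the $z$-variables. For $(\mathrm P^*)$, these say that $\mu_\nu(R)\le\theta_\nu$ for all easy $R\subseteq U_\nu$. For $(\mathrm P_\beta)$, they say that $\mu_\nu(R)\le\theta_\nu/\beta$ for all servable $R\subseteq U_\nu$.

Take a point satisfying the polynomially many other constraints. Apply Lemma 3.3 for each $\nu$, with the weights $\mu_\nu$ restricted to $U_\nu$. This either finds a violated dual constraint of $(\mathrm P_\beta)$, or certifies that the point is dual feasible for $(\mathrm P^*)$.

For each $\gamma'=1,\dots,n$, run the ellipsoid method [10] with this separation routine and the added requirement that the dual objective be at most $\gamma'-\frac12$. Abandon the run if a point is certified. For $\gamma'=\gamma$, weak duality rules this out, so that run produces an infeasible subsystem of polynomial size.

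Solve $(\mathrm P_\beta)$ restricted to the sets generated in all runs. By strong duality, its value exceeds $\gamma-\frac12\ge\gamma/2$ whenever $\gamma\geq1$. Dividing $x$ and $z$ by $\beta$ gives the required solution to (P). ◀

▶ **Lemma 3.7.** *Step L2 returns a servable plan that collects at least $\sum_vx_{\mathrm{root},v}\big/\big(1+\log(F+1)\big)$ clients.*

**Proof.** Fix $v$. Let $M_\nu$ be one more than the maximum number of $v$-forks in a plan for $\nu$, and let $h_\nu=1+\log M_\nu$. The constraints imply $x_{\nu,v}\le y_\nu$. They also imply $x_{\nu,v}=0$ if $v\notin U_\nu$.

We show by induction from the leaves that, once $\nu$ is reached, $v$ is collected at or below $\nu$ with probability at least $x_{\nu,v}/(y_\nu h_\nu)$. By (4), it suffices to prove the bound $x_{o,v}/(y_oh_\nu)$ conditioned on choosing option $o$.

If $v$ is in the prize, this follows from (5). Otherwise, if $v$ is available in at most one child, it follows from (6) and induction.

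In the remaining case, $M_\nu\ge M_{o^1}+M_{o^2}$. By symmetry, assume $M_{o^2}\le M_{o^1}$. Writing $h=h_\nu$, we have $h_{o^1}\le h$ and $h_{o^2}\le h-1$. Put $\xi_i=x_{o^i,v}/y_o\le1$. By independence and (6), the probability is at least
$$\frac{\xi_1}{h}+\Big(1-\frac{\xi_1}{h}\Big)\frac{\xi_2}{h-1}\ \ge\ \frac{\xi_1+\xi_2}{h}\ \ge\ \frac{x_{o,v}}{y_oh}.$$
Lemma 3.5 gives $M_{\mathrm{root}}\le F+1$, so the bound holds in expectation.

The expected number of collected clients can be computed bottom-up, and it is linear in the distribution used at any one subproblem. We can therefore fix the choices one at a time without decreasing it. ◀

It remains to show that the search trees contain good plans. We defer the proof of this statement to the end of the section.

▶ **Lemma 3.8.** *There is a chain of slots $(s,s')$ with $t_s<t_{s'}$, and an easy plan in the search tree of each, such that these plans collect $\Omega(\mathsf{opt}/\log\log n)$ clients in total.*

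**Finishing up the proof of Theorem 3.1.** Every client in $C(s,s')$ has its deadline in $[t_s,t_{s'})$, so the sets along a chain are disjoint. Step D2 is a longest-path computation in an acyclic graph, since start times strictly increase along a chain.

Read the chosen plans from left to right, placing the prize of a pivot $m$ in the slot $(m,m)$. This gives a chain of slots with servable sets, and Lemma 3.2 turns it into a feasible path.

Lemmas 3.5–3.7 show that each $C(s,s')$ is within a factor $O(\alpha\log\log n)$ of the best easy plan for its slot. Lemma 3.8 now gives the approximation ratio. There are at most $N^2$ slots, so the running time is polynomial by Lemmas 3.4 and 3.6. ◀

### Proof of Lemma 3.8

We first shortcut an optimal solution so that its reserve keeps up with its regret. Two intervals are *non-overlapping* if they share at most an endpoint.

▷ **Claim 3.9.** *There are states $s_0=q_0\preceq q_1\preceq\dots\preceq q_{K+1}$ with $t_{q_{K+1}}=T$, and distinct clients $v_1,\dots,v_K$ with $K\ge\mathsf{opt}/4$, such that:*

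- **(R1)** *$q_i$ covers $v_i$ for all $1\le i\le K$;*
- **(R2)** *if $1\le i<j\le K$ and $q_i$ covers $v_j$, then $q_i=q_{i+1}=\dots=q_j$;*
- **(R3)** *for each $j\le K$, any family of non-overlapping intervals $[a,b]\subseteq[0,j]$ with $e(q_a,q_b)>2\rho_{q_j}$ has at most $\log n$ members.*

**Proof.** Take the schedule of Lemma 2.1, and write $\bar e(a,b)=t_b-t_a-c(x_a,x_b)$. Start with $y=k$, and repeat the following while $y\ge2$:

1. Choose $0\le a<b$ with $2b-a\le y$ so as to maximize $\bar e(a,b)$.
2. Delete the indices strictly between $a$ and $b$.
3. Give the indices in $[b,y]$ a reserve equal to $\bar e(a,b)$ rounded down to a power of two, or zero if $\bar e(a,b)=0$.
4. Set $y=a$.

The indices left at the end get reserve zero.

Each round keeps $y-b+1$ indices and deletes $b-a-1$, which is fewer. The maxima do not increase from round to round, so reserves are non-decreasing along the path. They increase only across a chosen pair $(a,b)$, and by at most $\bar e(a,b)$. Hence the surviving indices define states ordered by $\preceq$.

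Let $j$ be a surviving index with reserve $\rho$, and suppose $a'<b'\le j$ and $\bar e(a',b')>2\rho$. If $j$ received its reserve in some round, then $(a',b')$ was not a candidate in that round, so $2b'-a'>j$. This inequality also holds if $j$ was left at the end, since then $j\le1$. Equivalently,
$$j-a'>2(j-b').$$
Going leftwards through a non-overlapping family of such intervals, the distance from $j$ more than doubles each time. So the family has at most $\log n$ members.

Every surviving client is covered by its own state. Assign it to the *first* surviving state that covers it, and sort the clients by their assigned states. Let $v_i$ be the $i$th client and $q_i$ its assigned state. This gives (R1) and (R2), and it preserves the bound just proved, which is (R3). Finally, let $q_{K+1}$ be $q_K$ with its nominal time raised to $T$. ◁

**The reference tree.** We build a binary tree of *blocks*. A block consists of an interval $J=[i,j]\subseteq[1,K]$, a slot $(a,b)$, and a *hull* $[i',j']$, such that
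$$q_{i'}\preceq a\preceq q_i,\qquad q_j\preceq b\preceq q_{j'}.$$
The root has interval $[1,K]$, slot $(q_0,q_{K+1})$ and hull $[0,K+1]$.

For $1\le p\le K$ and an integer $\ell\ge0$, let
$$\phi_p(\ell)=\log\big|Z\big(q_{\max\{p-\ell,0\}},\,q_{\min\{p+\ell,K+1\}}\big)\big|.$$
This is non-decreasing in $\ell$ and lies in $[0,\log N]$.

Process a block of size $k=|J|$ by the first rule that applies.

- **(B1)** If its hull is not contained in $[i-k,j+k]$, discard it.
- **(B2)** If it has an ancestor $g$ levels up, with end state $b^*$, and $e(a,b)>2\rho_{b^*}$, discard it.
- **(B3)** If $e(q_i,q_j)\le2\rho_{q_i}$, make it a *leaf*.
- **(B4)** Otherwise split it as follows. Note that $k\ge2$, since (B3) does not apply.

Let $\ell=\lfloor\eta k\rfloor$. At least $k/4$ indices $p\in J$ satisfy $k/3\le p-i+1\le2k/3$. Among them, choose one that minimizes $\phi_p(2k)-\phi_p(\ell)$. Let the pivot $m$ be a cheapest state of $Z(q_{p-\ell},q_{p+\ell})$, using the prices of the slot $(a,b)$. The two children are:

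| child | interval | slot | hull |
|---|---|---|---|
| left | $[i,\,p-\ell]$ | $(a,m)$ | $[i',\,p+\ell]$ |
| right | $[p+\ell+1,\,j]$ | $(m,b)$ | $[p-\ell,\,j']$ |

Both children are nonempty and have size at most $2k/3$. Hence splits occur only at depths less than $d$, and the sizes of the split blocks sum to at most $dK$.

▷ **Claim 3.10.** *The leaves contain at least $K/2$ indices.*

**Proof.** We charge at most $7\eta k$ lost indices to each split block of size $k$. The total loss is then at most $7\eta dK=K/2$.

The split itself loses $2\ell\le2\eta k$ indices.

Next consider a block discarded by (B1). The offending end of its hull was created by the split of some ancestor, since the ends inherited from the root overhang by only one index. Let $\ell$ be the parameter of that split. The overhang is at most $2\ell+1$, so the discarded block has size at most $2\ell$. It lies on the rightmost branch of that ancestor's left child, or on the leftmost branch of its right child. Each branch contains at most one discarded block, so the charge is at most $4\eta k$.

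Finally, consider the blocks discarded by (B2) that lie $g$ levels below a given block $[i,j]$ with end state $b^*$. By (1), the hull $[i'',j'']$ of each satisfies
$$e(q_{i''},q_{j''})>2\rho_{b^*}\ge2\rho_{q_j}.$$
Hulls of children lie inside the hull of their parent. So if a block $J_1$ lies to the left of a block $J_2$, their lowest common ancestor shows two things. The hull of $J_1$ ends before $J_2$ begins, and the hull of $J_2$ begins no earlier than the last index of $J_1$.

Omit the last of our discarded blocks, and take every other one of the rest, starting with the first. Their hulls are non-overlapping and lie in $[0,j]$. By (R3), there are therefore at most $2\log n+1$ discarded blocks. Their total size is at most $(2\log n+1)(2/3)^gk\le\eta k$. ◁

For a block $J$, let $\Lambda(J)$ be the total price of the pivots of its proper ancestors.

▷ **Claim 3.11.** *At least $K/4$ indices lie in leaves $J$ with $\Lambda(J)=O(\log N\log\log n)$.*

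**Proof.** Let $J$ be a split block of size $k$, with slot $(a,b)$. Rule (B1) did not apply, so $\log|Z(a,b)|\le\phi_p(2k)$ for every $p\in J$. By (2) and the choice made in (B4),
$$k\cdot\mathrm{price}(m)\le4\sum_{p\in J}\big(\phi_p(2k)-\phi_p(\lfloor\eta k\rfloor)\big)+O(k\log\log N).$$

Sum this over all split blocks, and fix $p$. An increment $\phi_p(z)-\phi_p(z-1)$ is counted only for blocks that contain $p$ and have size $k\in[z/2,z/\eta)$. Sizes decrease geometrically, so there are $O(\log(1/\eta))$ such blocks. The increments for $p$ add up to at most $\log N$. Hence
$$\sum_{\text{leaves }J}|J|\,\Lambda(J)\le K\cdot O\big(\log(1/\eta)\log N+d\log\log N\big)=O(K\log N\log\log n),$$
where the last step uses $N\ge n$. The claim follows from Markov's inequality and Claim 3.10. ◁

**Choosing a band.** The *band* of a block $J$ is $\lfloor\Lambda(J)/\log N\rfloor$. For each index $i$ counted in Claim 3.11, define the *home* of $v_i$ to be the deepest block containing $i$ whose end state $b$ has $t_b>D_{v_i}$. This exists because the root ends at time $T$.

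The homes occupy $O(\log\log n)$ bands. Fix a band that contains the homes of a set $W$ of $\Omega(K/\log\log n)$ clients.

Call a block of this band a *top* if it has no parent in the band. Since $\Lambda$ increases down the tree, no top is an ancestor of another. So the slots of the tops form a chain.

Each $v_i\in W$ has its home at or below exactly one top. If that top has slot $(s,s')$, then $v_i\in\mathrm{cov}(s,s')$ and $t_s\le D_{v_i}<t_{s'}$. Thus $v_i$ is available at the root of the search tree for $(s,s')$. We ignore tops that contain no client of $W$.

**Constructing the plans.** For each top, copy the splits of the reference tree. Stop at leaves, at discarded blocks, and at blocks outside the band.

Every copied split satisfies T2. Condition (a) was noted above, and (b) holds because the block is in the same band as its top. Condition (d) follows from (B2). Condition (c) follows from (1) and (B3), since
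$$e(a,b)\ge e(q_i,q_j)>2\rho_{q_i}\ge2\rho_a.$$

We must also choose the side from which the cluster $A$ is deleted in step T3. Suppose that $A$ contains a client $v_i$ of the left child and a client $v_j$ of the right child. Since $\rho_{q_i}\ge\rho_a$, the $\rho_{q_i}$-cluster of $v_i$ contains $A$. Also $D_{v_j}\ge t_{q_j}\ge t_{q_i}$. So $q_i$ covers $v_j$, and (R2) gives $q_i=\dots=q_j$.

It follows that $q_i\preceq m\preceq q_i$. These two states then have equal times and reserves, and their nodes are at distance zero in both directions. Hence $m$ covers both $v_i$ and $v_j$.

Therefore, the clients of the two child blocks that lie in $A\setminus\mathrm{cov}(m)$ all belong to the same child. We delete $A$ from the other side. By induction, each $v_i\in W$ either belongs to a prize or remains available in the block containing $i$ at which the plan stops.

At each stopping block, take as stopping set its available clients $v_i\in W$ whose indices lie in the block. There are three cases.

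- At a leaf, this set is easy by (R1) and (E2).
- At a block outside the band, the homes of these clients are proper ancestors. Their deadlines are therefore at least the end time of the block, and the set is easy by (R1) and (E1).
- At a discarded block, the set is empty.

The plans are thus easy, and together they collect all of $W$. This proves Lemma 3.8. ◀

▶ **Remark 3.12.** For an integer $\lambda\ge1$, replace $\log N$ by $\lambda\log N$ in T2(b) and in the definition of bands. The search trees then have size $N^{O(\lambda)}$, and there are $O(1+\lambda^{-1}\log\log n)$ bands. In particular, we obtain an $O(\alpha\log\log n)$-approximation in time $N^{O(\log\log n)}$.

## 4 Extensions

In this section $\alpha=O(1)$, by [5] for symmetric metrics and by [12] for asymmetric ones.

### 4.1 Monotone-reward TSP

Here each client has a non-increasing reward function of its visiting time, given by a value oracle. For integer distances, [7, Theorem 4.1(1)] reduces this problem in polynomial time to deadline TSP with $O(\frac n\epsilon\log\frac n\epsilon)$ clients, losing a factor $1/(1-2\epsilon)$. The reduction only creates co-located clients, and it does not use symmetry. Taking $\epsilon=1/4$ gives the following.

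▶ **Corollary 4.1.** *Monotone-reward TSP with integer distances has a polynomial-time $O((\log\log n)^2)$-approximation, in symmetric and asymmetric metrics.*

### 4.2 Further variants

The first two reductions below are from [1, 7]. Both preserve the approximation ratio.

**Prescribed end node.** To require arrival at a node $z$ by time $B$, replace each $D_v$ by $\min\{D_v,B-c(v,z)\}$, delete the clients that become unreachable, and append $z$ to the path.

**Release dates.** Suppose clients have release dates $\mathsf{rel}_v$, waiting is allowed, and the route must finish by time $B$. Guess the last node and reverse all arcs. We obtain deadline TSP from that node, with deadlines $B-\mathsf{rel}_v$ and prescribed end node $r$.

**Time windows.** Zhao and Xiao [12, Theorem 3] show that orienteering with one time window per client has no polynomial-time $o(\sqrt{\log n/\log\log n})$-approximation unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. Under that assumption, deadlines alone and release dates alone are each strictly easier to approximate than the two together.

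## 5 A polynomial set of visiting times

**Proof of Lemma 2.1.** A *base time* is a number of the form $D_y+c(y,a)+c(a,b)+c(b,x)$ with $y,a,b,x\in V'$. Let $\sigma$ range over the powers of two $1,2,4,\dots$. The set $\mathcal T$ consists of those integers in $[0,T]$ that are one of the following:

- the number $T$;
- a base time;
- for some $\sigma\le T$, a multiple of $\lceil\sigma/n\rceil$ within distance $7\sigma$ of a base time.

Its size is $O(n^5(1+\log T))$.

Let $p_0=r,p_1,\dots,p_{\mathsf{opt}}$ be an optimal path, with arrival times $a_i$. The *slack* of $i$ is $D_{p_i}-a_i$. Write $\mathrm{exc}(i,j)=a_j-a_i-c(p_i,p_j)$, which does not increase on passing to a subinterval.

*Shortcuts.* A *$\sigma$-run* is a maximal interval $[i,j]$ of indices with slack at least $\sigma$. No run contains index 0. The runs form a forest, in which the parent of a $2\sigma$-run is the $\sigma$-run containing it.

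A $\sigma$-run with midpoint $h=\lfloor(i+j)/2\rfloor$ is *bent* if $\mathrm{exc}(i,h)\ge\sigma$ or $\mathrm{exc}(h,j)\ge\sigma$. A run is *live* if it is bent or has a bent descendant.

In each bent $\sigma$-run with no bent proper descendant, choose a half whose excess is at least $\sigma$, and delete the indices strictly inside it. These runs are disjoint, so at least half of the clients survive. Moreover, every live $\sigma$-run now contains two consecutive survivors whose excess is at least $\sigma$.

*Locating the arrival times.* For a survivor $i$, let $\sigma_i$ be the largest $\sigma$ such that $i$ lies in a live $\sigma$-run, or zero if there is none. The slack of $i$ is at least $\sigma_i$. Put $\sigma'=\max\{1,2\sigma_i\}$.

If the slack of $i$ is less than $\sigma'$, then $a_i$ is within $\sigma'-1$ of $D_{p_i}$. Otherwise $i$ lies in a $\sigma'$-run $[i',j']$ that is not bent. Let $h$ be the smaller of $i$ and the midpoint of that run. The slack of $i'-1$ and the excesses $\mathrm{exc}(i',h)$ and $\mathrm{exc}(h,i)$ are each at most $\sigma'-1$. So $a_i$ is within $3(\sigma'-1)$ of
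$$D_{p_{i'-1}}+c(p_{i'-1},p_{i'})+c(p_{i'},p_h)+c(p_h,p_i).$$
In both cases, $a_i$ is within $6\sigma_i$ of a base time.

*Rounding.* Set $t_0=0$. For a survivor $i$ whose preceding survivor is $i^-$, let $t_i$ be
$$\max\{t_{i^-}+c(p_{i^-},p_i),\ a_i-\sigma_i\},$$
rounded up to a multiple of $\lceil\sigma_i/n\rceil$ if $\sigma_i>0$. The rounding adds at most $\sigma_i/n$.

It suffices to prove that $t_i\le a_i+\sigma_i$. This gives $t_i\le D_{p_i}$ and $|t_i-a_i|\le\sigma_i$, and hence $t_i\in\mathcal T$.

Let $z\le i$ be the last survivor at which the second term attains the maximum, or $z=0$ if there is none. Let $\sigma$ be the largest $\sigma_y$ over survivors $y\in[z,i]$. Unrolling the definition gives
$$t_i-a_i\le-\sigma_z+\sigma-\sum_{\text{survivors }y\in(z,i]}\mathrm{exc}(y^-,y).$$
If $\sigma=\sigma_i$ or $\sigma=\sigma_z$, we are done. Otherwise some live $\sigma$-run lies strictly between $z$ and $i$. The sum is then at least $\sigma$, so $t_i\le a_i$. ◀
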